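# Intermittent Connectivity with Robots of Different Speeds: A Comparison Principle and Near-Optimal Latency in Arbitrary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ robots with different maximum speeds keeps a set of task locations intermittently connected. Its latency is the worst-case time that data need to travel between two tasks. Suppose first that data are exchanged only at distance zero. We prove that teams are then ranked by the sums of their $k$ largest speeds: over all geodesic environments, the largest ratio between the optimal latencies of two teams equals, up to universal constants, the largest reverse ratio between these sums. Using this principle, we compute in deterministic polynomial time back-and-forth routes whose latency is $O(\log\log\log n)$ times the optimum over arbitrary trajectories. Both results extend to a positive communication radius common to all the robots of a team, provided that the radius is enlarged. The enlargement is a constant factor in the first result (times the ratio of the team sizes if the replacing team is smaller) and $O(\log\log\log n)$ in the second.

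## I. Introduction

Robots working at distant task locations can share data through a second team that carries the data between them. Aragues, Dimarogonas, Guallar and Sagues [1] ask how such a team can make full use of members with different capabilities. They join the tasks by a cycle of length $L$ and divide it so that every robot crosses its region in time $t_\star=(L-2\sum r_i)/\sum v_i$, where $v_i$ and $r_i$ are the speeds and communication radii. They observe that this is the traversing time of a single entity holding the capabilities of the whole team.

Their guarantees concern how often a location is visited. The purpose of the team, however, is to move data between locations, and this raises two further questions. Which aggregate of the speeds governs the delivery time in a general environment? And how close to the best delivery time can one get, once the robots may leave the cycle?

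Connectivity can be maintained permanently [2] or intermittently [3]. Delivery times have been studied for message ferries [4] and in patrolling. Pasqualetti, Franchi and Bullo [5] optimize refresh time and latency for identical robots on a chain, and treat only refresh time on other roadmaps. Scherer and Rinner [6] prove that minimizing delay on given tours is NP-hard and propose heuristics. For different speeds, there are algorithms for delivering a single message [7] and for minimizing total travel time [8]. The closest approximation result is that of Gørtz, Molinaro, Nagarajan and Ravi [9] (see also [10]), where vehicles of different speeds leave one depot and do not relay. We know of no published guarantee for latency with arbitrary speeds in arbitrary environments.

We show that the right aggregate is the sequence of partial sums of the sorted speeds. These sums also govern preemptive scheduling on machines of different speeds [11]. There, a fast machine replaces several slow ones by time sharing. A fast robot cannot do this for slow robots that are far apart, and overcoming this obstacle is the main part of our proof.

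Several of our tools are borrowed. The speed classes resemble the pruning of cable types in network design [12], and the protocol is an echo algorithm [13]. We also use walks of doubling length [14], density decompositions [15], filtering [16], moat packing [17], and the matching of tree pieces to depots [18].

The contributions are:

- (i) a comparison principle for teams, valid in every geodesic environment;
- (ii) a proof that it is sharp up to constants;
- (iii) a polynomial-time $O(\log\log\log n)$-approximation of the optimal latency.

In (i) and (iii), a positive radius has to be enlarged as stated in Section IV. Unlike [1], we do not treat different radii within one team, and the routes are planned centrally. Our constants are very large, so the results concern orders of growth.

## II. Notation and Problem Description

An *environment* is a geodesic metric space $(X,d)$, such as the plane or a road network, with a set $Q$ of $l\ge2$ task locations. We fix a task $o\in Q$.

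A *team* $(v,r)$ has speeds $v_1\ge\dots\ge v_n>0$ and radius $r\ge0$. A *strategy* gives each robot $i$ a $v_i$-Lipschitz trajectory on $[0,\infty)$, with any initial position. Two robots are in contact at distance at most $2r$, and a robot and a task at distance at most $r$. A message remains available at the task where it was created. Robots copy, exchange and deliver messages instantly at contacts.

**Definition II.1 (Latency).** The latency of a strategy is the supremum, over creation times and pairs of tasks, of the time a message needs to go from one task to the other. Its infimum over all strategies is $D^\star(v,r)$.

**Problem II.1.** Determine when one team is as good as another in every environment, and compute a strategy with latency close to $D^\star$.

### A. Partial sums and speed classes

Let $V_v(k)$ be the sum of the $\min\{k,n\}$ largest speeds, and let $F(u)$ be the sum of the speeds that are at least $u$. Put $S_0=0$ and define, for as long as possible,
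$$u_j=\max\{u>0:F(u)>4S_{j-1}\},\qquad S_j=F(u_j/2).$$
Let $K$ be the last index defined, $u_0=\infty$ and $u_{K+1}=0$. *Class $j$* consists of the robots with speed in $[u_j/2,u_{j-1}/2)$. The *standard team* $\bar v$ has $n_j=\lceil S_j/u_j\rceil$ robots of speed $u_j$ for each $j=1,\dots,K$.

**Lemma II.1 (Classes).**

- (i) For $j<K$, $u_{j+1}<u_j/2$ and $S_{j+1}>4S_j$. Moreover $u_j\le S_j$, $K\le1+\log_4n$, and class $j$ has total speed at least $3S_j/4$.
- (ii) $V_v(k)\le4S_j+ku_{j+1}$ for $0\le j\le K$.
- (iii) $V_v\le5V_{\bar v}$ and $V_{\bar v}\le5V_v$.

*Proof:* See Appendix A.

## III. Intermittent Connectivity Maintenance on Relay Trees

**Definition III.1 (Relay tree).** A relay tree for a set of tasks is a rooted tree $\mathcal T$ mapped into $X$, with its root mapped to $o$. It is built by attaching curves, one at a time, by their initial points. Each curve is one of the following:

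- the *route* of a robot $i$, a $v_i$-Lipschitz curve of finite duration, with at most one route per robot;
- a *jump*, a shortest path of duration zero.

Each task of the set is the image of a marked point. The *time* $f(z)$ of $z\in\mathcal T$ is the duration of the path from the root to $z$. The *depth* is $\max f$. The tree is *proper* if it has no jumps.

A portion of duration $s$ of route $i$ is given length $v_is$, even if the robot waits. Thus the map into $X$ does not increase lengths. We write $|E|$ for the length of $E\subseteq\mathcal T$.

On a proper tree, one robot starting at the root is the leader, and the others starting there are its children. Every other robot is a child of the robot to whose route it is attached.

**Algorithm III.1 (Outward and Return Trips).** Each robot waits at the start of its route.

- *Outward trip.* When its parent passes outward, the robot follows its route to the end.
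- *Return trip.* It then retraces the route. At the start of each child's route, it waits until that child is back.

The leader begins a new round whenever it is back. Data are exchanged at every contact, and no common clock is needed.

**Lemma III.1 (From trees to strategies).** On a proper relay tree of depth $H$, Algorithm III.1 has latency at most $5H$ between the marked tasks.

Let $Q_r\ni o$ be a maximal subset of $Q$ with pairwise distances greater than $4r$. In particular, $Q_0=Q$.

**Lemma III.2 (From strategies to trees).** If $G>D^\star(v,r)$, then $v$ has a relay tree for $Q_r$ of depth at most $2G$ whose jumps have total length at most $3nr$.

We build trees as follows. Fix $\kappa$ and a finite geometric progression of ratio 2, whose terms are called *scales*. Give each robot $i$ a *center* and, for each scale $t$, a *$t$-walk* that starts at the center and has length at most $\kappa v_it$. There is a *$t$-step* from $z$ to $z'$ if, for some robot $i$, the point $z$ is within $\kappa v_it$ of its center and $z'$ is on its $t$-walk.

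**Lemma III.3 (Steps).** Suppose that every task is reached from $o$ by steps whose scales sum to at most $H$. Then there is a proper relay tree of depth at most $4\kappa H$.

*Proof of the three lemmas:* See Appendix B.

## IV. Main Results

For teams $(v,r)$ and $(w,r')$ with $n$ and $n'$ robots, let
$$\alpha=\max_{k\ge1}\frac{V_v(k)}{V_w(k)}.$$

**Theorem IV.1 (Comparison principle).** There is a universal constant $C$ with the following property. Assume that $r=0$, or that $n'\ge2$ and $r'\ge Cr\max\{1,n/n'\}$. Then, in every environment,
$$D^\star(w,r')\le C\alpha\,D^\star(v,r).$$

*Proof:* See Appendix E.

**Theorem IV.2 (Sharpness).** For any two teams, there is an environment in which $D^\star(w,r')$ is positive and at least $\alpha D^\star(v,r)/240$. If $r'<r\max\{1,n/n'\}$, there is an environment in which $D^\star(v,r)=0<D^\star(w,r')$.

*Proof:* See Appendix E.

**Theorem IV.3 (Near-optimal latency).** There is $\eta_n=O(\log\log\log n)$ with the following property. Given the distances between the tasks and a team $(v,r)$ with $n\ge2$, all rational, a deterministic polynomial-time algorithm computes a strategy for $(v,\eta_nr)$ with latency at most $\eta_nD^\star(v,r)$. For $r=0$ the team is unchanged, and the strategy is Algorithm III.1.

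*Proof:* See Appendix E.

**Remark IV.1.** The formula for $t_\star$ in [1] involves the total speed and the total radius. For teams with a common radius, Theorems IV.1 and IV.2 identify what else matters for latency in general environments: the radius itself and the other partial sums of the speeds.

## V. Replacing One Team by Another

**Proposition V.1 (Simulation).** Let $V_v(k)\le V_w(k)$ for all $k$. Suppose that $v$ has a relay tree of depth at most $G$ whose jumps have total length at most $w_1G$. Then $w$ has a proper relay tree of depth $O(G)$ for the same tasks. It can be computed in polynomial time from an explicitly given tree.

In this section, $u_j$, $S_j$, $K$ and the classes are those of $w$. We first replace $v$ by *virtual* robots arranged in levels.

**Lemma V.1 (Levels).** There is a proper relay tree of depth $O(G)$ for virtual robots $a$, with speeds $\nu_a$ and levels $j(a)\in\{1,\dots,K\}$, such that:

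- levels increase strictly from parent to child;
- the speeds at level $j$ are at most $u_j$ and sum to at most $18S_j$.

Let $\mathcal T$ now be this tree and $H$ its depth. Insert edges of zero length and duration so that $\mathcal T$ is binary and each route begins at its own vertex $\sigma_a$, which has a single child. The scales are $t_0,2t_0,4t_0,\dots$, with $t_0=H/K$.

Starting with $\mathcal T$ as the only piece of level 0, we construct three objects for $j=1,\dots,K$.

1. *A measure.* The measure $\mu_j$ has an atom $\nu_a$ at $\sigma_a$ for each $a$ of level $j$. For $j\ge2$ it also has density $1/(4\tau_{j-1})$ with respect to length.
2. *Pieces.* Each piece of level $j-1$ is partitioned into subtrees, the pieces of level $j$. Each piece $\Pi$ contains its top point and has its own robot $i$ of class $j$, with $\mu_j(\Pi)\le160w_i$.
3. *Access scales.* In a piece, let $M(t)$ be the largest subtree containing the top that maximizes $8t\mu_j(M)-|M|$. Let $\tau_j(z)$ be the least scale $t$ with $z\in M(t)$, or $\infty$ if there is none.

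The robot of a piece can afford to visit $M(t)$ in time $O(t)$. The density term makes access improve from each level to the next.

**Lemma V.2 (Pieces).** The construction can be carried out, the sets $M(t)$ increase with $t$, and
$$\tau_j(z)\le\max\{t_0,\tau_{j-1}(z)/2\}\qquad(j\ge2).\tag{1}$$

Write $\tau_a=\tau_{j(a)}(\sigma_a)$. At scales below $\tau_a$, the real robot responsible for $a$ is too far away, so the work of $a$ passes to an ancestor.

For $t\ge\max\{\tau_a,2t_0\}$, let $E_a(t)$ consist of $\sigma_a$ and its descendants $z$ such that $f(z)\le f(\sigma_a)+t$ and no $\sigma_b$ with $\tau_b<t$ lies strictly between $\sigma_a$ and $z$. The key fact is that the work inherited from all later levels together at most doubles the work of $a$.

**Lemma V.3 (Inherited work).** $|E_a(t)|\le2\nu_at$.

Center the robot $i$ of a level-$j$ piece at the top of the piece. For $t\ge2t_0$, its $t$-walk goes around the tree
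$$M(t)\cup\bigcup\{E_a(t):j(a)=j,\ \sigma_a\in M(t)\}.$$
This walk has length at most $2(8t+2t)\cdot160w_i$. So, with $\kappa=3200$, there is a $t$-step from $\sigma_a$ to every point of $E_a(t)$.

**Lemma V.4 (Total scale).** Every point of $\mathcal T$ is reached from $o$ by such steps, with scales summing to at most $12H$.

*Proof of the lemmas and of Proposition V.1:* See Appendix C.

## VI. Computing a Near-Optimal Relay Tree

Let $H^\star$ be the infimum of the depths of the proper relay trees of $v$ for $Q$.

**Proposition VI.1 (Approximate depth).** A proper relay tree of depth $O(\log\log\log n)\,H^\star$ can be computed in deterministic polynomial time.

Here the classes are those of $v$, and a robot or curve of speed $u_i$ has *type* $i$. We use Proposition V.1 twice: to pass to the standard team, and to remove the extra robots introduced by rounding.

### A. A linear relaxation

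Fix $G\ge\max_xd(o,x)/u_1$ and let
$$\mathcal S=\{2^sG:s\in\mathbb Z,\ -\lceil\log_2K\rceil\le s\le4\},\qquad m=1+\lceil\log_2|\mathcal S|\rceil.$$
Then $m=O(\log\log\log n)$. Put $I_j=\{i\ge1:j-m<i\le j\}$ and $\lambda_{i,t}=8u_it$.

Below, $x$ and $q$ are tasks and $s,t,t'\in\mathcal S$. The variables are nonnegative, with these intended meanings:

- $p_j(x,t)$ indicates that $x$ allows time $t$ to type $j$;
- $g_j(x,i,t)$ indicates that a robot of type $i$ brings the data within $4u_{j+1}t$ of $x$;
- $y_i(q)$ counts the robots of type $i$ centered at $q$;
- $c_{i,t,q}(e)$ counts their $t$-walks using the edge $e$, a pair of tasks that are both within $\lambda_{i,t}$ of $q$.

Let $c_{i,t}=\sum_qc_{i,t,q}$. The constraints are
$$\sum_tp_j(x,t)=1\ \ (j\le K+1),\qquad p_1(x,G)=1,\qquad\sum_{j,t}t\,p_j(x,t)\le8G,\tag{2}$$
$$\sum_{i\in I_j}g_j(x,i,t)=p_{j+1}(x,t)\quad(j\le K),\tag{3}$$
$$\sum_qy_i(q)\le6n_i,\qquad\sum_ed(e)\,c_{i,t,q}(e)\le\lambda_{i,t}\,y_i(q),\tag{4}$$
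$$y_i(U)+c_{i,t}(\partial U)\ge\sum_{s\le t'}g_j(x,i,s)-\sum_{s>t}p_i(x,s).\tag{5}$$

Constraint (5) is imposed for $j\le K$, $i\in I_j$ and every $U\subseteq Q$ containing the tasks within $4u_{j+1}t'$ of $x$. Here $\partial U$ is the set of edges leaving $U$. A minimum cut computation separates (5), so the program is solvable in polynomial time.

**Lemma VI.1 (Feasibility).** If $\bar v$ has a proper relay tree of depth at most $G$, then (2)–(5) are feasible.

### B. Rounding

Fix a feasible solution.

**Lemma VI.2 (Requests).** For each task $x$, one can compute $0=T_0<T_1=G<\dots<T_{K+1}\le16G$, with consecutive differences at least $\min\mathcal S$, and for each $j=1,\dots,K$ a type $i\in I_j$, such that the following holds. Let $t$ be the least scale with $t\ge T_{j+1}-T_{i-1}$, and let $\rho=4u_{j+1}(T_{j+1}-T_j)$. Then $\rho\le\lambda_{i,t}/4$, and
$$y_i(U)+c_{i,t}(\partial U)\ge\frac1{2m}\tag{6}$$
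for every $U$ containing the tasks within $\rho$ of $x$.

We call $(x,j)$ a *request* of type $i$, scale $t$ and radius $\rho$.

**Lemma VI.3 (Jobs).** Fix $i,t$ and let $\lambda=\lambda_{i,t}$. One can compute trees on $Q$ of length at most $3\lambda$, called *jobs*, each with a vertex called its *anchor*, such that:

- each request $(x,j)$ of this type and scale has a job vertex within $4\rho$ of $x$;
- each job can be allotted its own unit of the measure $20m\,y_i$, lying within $5\lambda$ of its anchor.

The next lemma lets the same robots serve all the scales.

**Lemma VI.4 (Centers).** For each type $i$, one can compute at most $120mn_i$ centers, with repetitions allowed, and assign every job of type $i$ to one of them. Each center receives at most one job of each scale $t$ and is within $15\lambda_{i,t}$ of its anchor.

*Proof of the lemmas and of Proposition VI.1:* See Appendix D.

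## VII. Examples

In these examples the radius is zero.

*Leaving the cycle.* Take the $n\times n$ unit grid of tasks and $n$ robots of unit speed. On a traveling salesman cycle, some two tasks are at least $\lfloor n^2/2\rfloor$ apart. A method that passes data along this cycle, as in [1], has at least that latency. A comb with one robot per row, one of which first covers the spine, has depth at most $2n$ and latency at most $10n$.

*Unequal speeds.* A team $v$ has the same $t_\star$ as $n$ robots moving at its mean speed, and its partial sums are at least theirs. By Theorem IV.1, its optimal latency is never more than $C$ times theirs. By Theorem IV.2, it can be smaller by a factor of order $nv_1/\sum v_i$.

*Losing robots.* Removing the robots of even rank at most halves each partial sum. After replanning, the optimal latency grows by a factor of at most $2C$ in every environment.

## VIII. Conclusions

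For exchanges at distance zero, the partial sums of the speeds decide, up to constants, whether one team can replace another in every environment. This principle yields routes with latency within $O(\log\log\log n)$ of the optimum. Both results carry over to a common radius if it is enlarged. We have not determined whether a constant approximation ratio is possible. Different radii within one team and distributed planning also remain open.

## Appendix A: Proof of Lemma II.1

(i) Since $F(u_{j+1})>4S_j>F(u_j/2)$, we have $u_{j+1}<u_j/2$ and $S_{j+1}>4S_j$. Each $u_j$ is the speed of a robot, so $u_j\le S_j$. Also $4^{K-1}v_1\le S_K\le nv_1$. Class $j$ has total speed $S_j-S_{j-1}$.

(ii) By the choice of $u_{j+1}$, the robots faster than $u_{j+1}$ have total speed at most $4S_j$.

(iii) Take the largest $j$ with $n_j\le k$, or $j=0$ if there is none. Then $V_{\bar v}(k)\ge\max\{S_j,ku_{j+1}\}$, and (ii) gives the first inequality.

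For the second, take the largest $j\ge0$ such that at most $k$ robots of $v$ have speed at least $u_j/2$. Then $V_v(k)\ge\max\{S_j,ku_{j+1}/2\}$. Since $n_iu_i\le2S_i$,
$$V_{\bar v}(k)\le\tfrac83S_j+ku_{j+1}\le5V_v(k).\qquad\blacksquare$$

## Appendix B: Proofs of Lemmas III.1–III.3

*Proof of Lemma III.1.* Measure time from the start of a round. The point $z$ is passed outward at time $f(z)$. By induction from the leaves, it is left on the return trip by time $2H-f(z)$. So a round lasts at most $2H$.

A message created in one round reaches the leader by the end of the next round. It then reaches every marked task within a further time $H$. ∎

*Proof of Lemma III.2.* Take a strategy of latency below $G$ and a message created at $o$ at time 0. Contacts are closed conditions. Hence each robot informed by time $G$ is informed at a first instant, by $o$ or by a previously informed robot. Simultaneous receptions are ordered along the contacts.

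The trajectory of the robot from that instant until $G$ is its route. Attach it to its informer by a jump of length at most $2r$.

Assign each task of $Q_r\setminus\{o\}$ to a robot that delivers the message there. Attach the first task of each robot by a jump of length at most $r$. Visit each later task by a detour of length at most $2r$. A robot travels more than $2r$ between consecutive deliveries, so the time to any point of its route at most doubles. ∎

*Proof of Lemma III.3.* Form a digraph on the robots and the endpoints of the steps used. A $t$-step from $z$ to $z'$ by robot $i$ gives an arc $z\to i$ of weight $\kappa t$ and an arc $i\to z'$ of weight $3\kappa t$. Take a shortest-path tree from $o$.

Each robot in this tree starts at its predecessor and goes to its center. It then performs its walks out and back, in increasing order of scale. The walks of scale below $t$ take at most $2\kappa t$ in total, so the weights bound the travel times. Discard the points with time above $4\kappa H$. ∎

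## Appendix C: Proofs of Lemmas V.1–V.4 and Proposition V.1

*Proof of Lemma V.1.* Say that a robot of $v$ has *grade* $j$ if its speed is in $(2u_{j+1},2u_j]$. All speeds of $v$ are at most $u_1$. If $k$ robots have grade at most $j$, Lemma II.1(ii) gives
$$V_v(k)\le V_w(k)\le4S_j+ku_{j+1}\le4S_j+V_v(k)/2.$$
Their total speed is therefore at most $8S_j$.

In the given tree, let $\mathcal T_0$ be the root. To obtain $\mathcal T_j$, first add to $\mathcal T_{j-1}$ the routes of grade $j$ and their paths to the root. Then, while possible, add a downward path that leaves the current subtree and has more than half of its length in jumps. Such a path can be chosen to finish at the end of a jump, so the process stops. The last subtree $\mathcal T_K$ is the whole tree.

A *block* of level $j$ is a component of $\mathcal T_j\setminus\mathcal T_{j-1}$ together with its top point. Consider a block $\beta$ of level $j$ and a scale $t\in\{2^{1-j}G,\dots,G/2,G\}$. Let $\beta(t)$ be the part of $\beta$ whose time exceeds that of the top by at most $t$.

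Every point of $\beta(t)$ is within $4u_jt$ of the top. For $j\ge2$, at least half of the path from the top consists of routes of speed at most $2u_j$. For $j=1$, we have $t=G$, and routes and jumps each contribute at most $u_1G$.

Let $\Omega_\beta$ be the length of the jumps in $\beta$. Let $s_\beta$ be the total speed of the grade-$j$ robots whose routes end in $\beta$ below its top. Such a robot $i$ contributes at most $v_it$ to $\beta(t)$, and the routes of larger grade above it contribute at most another $v_it$. The jumps and the paths added afterwards contribute at most $2\Omega_\beta$. Thus
$$|\beta(t)|\le W_\beta t,\qquad W_\beta=2s_\beta+2^j\Omega_\beta/G.$$
The weights $W_\beta$ at level $j$ sum to at most $16S_j+2^ju_1\le18S_j$.

Give $\beta$ a number $k=\lceil W_\beta/u_j\rceil$ of virtual robots of speed $\nu=W_\beta/k\le u_j$, all starting at its top. Split the closed walk around $\beta(t)$ into $k$ equal arcs, each preceded by a path from the top. If $k=1$, no such path is needed, and otherwise $\nu\ge u_j/2$. So these $t$-walks have length at most $10\nu t$.

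Each virtual robot performs its walks out and back in increasing order of scale. Every point of $\beta(t)$ is then visited within time $30t$. Attach each later block, and mark each task, at the earliest such visit.

A path from the root meets at most one block of each level, in increasing order. If it spends time $s$ in a block of level $j$, a scale at most $2s+2^{1-j}G$ suffices. These scales sum to at most $4G$, so the new tree can be cut off at depth $120G$. ∎

*Proof of Lemma V.2.* Each measure consists of finitely many atoms and a piecewise constant density. The maximization defining $M(t)$ is therefore a finite problem on a subdivided tree. Its objective is additive, so a union of maximizers is a maximizer.

Let $t<t'$. The set $M(t)\setminus M(t')$ has nonnegative value at scale $t$, because $M(t)\cap M(t')$ is a competitor. It then has nonnegative value at scale $t'$. By maximality, $M(t)\subseteq M(t')$.

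Comparing $M(t)$ with $M(t/2)$, and $M(t_0)$ with the top alone, gives $|\{\tau_j=t\}|\le8t\,\mu_j(\{\tau_j=t\})$. Hence
$$\int_{\mathcal T}\frac{dz}{8\tau_j(z)}\le\mu_j(\mathcal T).$$
By induction, $\mu_j(\mathcal T)\le18S_j+2\mu_{j-1}(\mathcal T)\le36S_j$, where $\mu_0=0$.

To partition a piece of level $j-1$, repeatedly take an unused robot $i$ of class $j$.

- If the remaining mass is at most $160w_i$, give it the whole remainder.
- Otherwise, take a lowest point whose remaining subtree, including the point itself, has mass at least $80w_i$. Cut off that subtree and give it to $i$.

In the second case, each branch below the point has mass at most $80w_i$. The point has either at most two branches and no atom, or one branch and an atom of at most $u_j\le2w_i$. So the new piece has mass at most $160w_i$.

The class is not exhausted prematurely. For $j\ge2$, a robot receiving a remainder is slower than the robot of the enclosing piece, so these robots have total speed at most $S_{j-1}\le S_j/4$. For $j=1$, the only remainder ends the process. If the class ran out, the cuts would thus have used total speed at least $S_j/2$. They would have removed mass at least $40S_j$, which is impossible.

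Finally, let $\tau_{j-1}(z)=t<\infty$. The path to $z$ from the top of its level-$j$ piece lies in the level-$(j-1)$ set $M(t)$. So $\mu_j$ has density at least $1/(4t)$ on this path. Adding the path to the level-$j$ maximizer at scale $\max\{t_0,t/2\}$ does not decrease the objective. This proves (1). ∎

*Proof of Lemma V.3.* Let $E=E_a(t)$. Let $B$ be the set of robots $b\ne a$ with $\sigma_b\in E$ and $\tau_b\ge t$. Their levels exceed $j(a)$, and each $\tau_b$ is finite because $\nu_b>0$. By the definition of $E$,
$$|E|\le t\nu_a+t\sum_{b\in B}\nu_b.$$

Fix $j>j(a)$, a level-$j$ piece $\Pi$ meeting $E$, and a scale $s\ge t$. The top of $E\cap\Pi$ is either the top of $\Pi$ or $\sigma_a$. In both cases it belongs to $M(s/2)$, in the second case by (1).

Thus $M(s/2)\cup(E\cap M(s))$ is a competitor at scale $s/2$. Using the optimality of $M(s/2)$ and summing over the pieces,
$$\mu_j(E\cap\{\tau_j=s\})\le\frac{|E\cap\{\tau_j=s\}|}{4s}.$$

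For a fixed $z$, (1) shows that each scale $s\ge2t_0$ equals $\tau_j(z)$ for at most one $j$. Summing over $j$ and $s$ gives
$$\sum_{b\in B}\nu_b\le|E|\sum_{s\ge t}\frac1{4s}=\frac{|E|}{2t}.$$
Hence $|E|\le t\nu_a+|E|/2$. ∎

*Proof of Lemma V.4.* We choose the steps backwards from a point $z$. Call a robot $a$ *$t$-usable* if $\sigma_a$ is a proper ancestor of $z$, $\tau_a\le t$, and its *lag* $f(z)-f(\sigma_a)$ is at most $t$.

The first robot on the path from the root has $\tau_a=t_0$, since $\sigma_a$ is at distance zero from the top of its piece. So the least scale $t\ge2t_0$ with a usable robot is at most $2H$. Choose a $t$-usable robot $a$ as follows.

- *Minimal step:* if $t=2t_0$, take the lowest one.
- *Long step:* otherwise, if some have lag above $t/2$, take the lowest of those.
- *Short step:* otherwise, take the highest one.

Consider $\sigma_b$ strictly between $\sigma_a$ and $z$. If the step is minimal, or if $b$ has lag above $t/2$, then $b$ is not $t$-usable, so $\tau_b>t$. Otherwise, the minimality of $t$ gives $\tau_b\ge t$. Thus $z\in E_a(t)$.

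Continue from $\sigma_a$ until the start of the first robot, which maps to $o$, is reached. Levels decrease, so there are at most $K$ steps. The minimal steps have total scale at most $2Kt_0=2H$. The lags sum to at most $H$, so the long steps have total scale at most $2H$.

After a short step of scale $t$, every higher robot $b$ with $\tau_b\le t$ satisfies $f(z)-f(\sigma_b)>t$. Hence $f(\sigma_a)-f(\sigma_b)>t/2$. The next step is therefore either long with scale at least $t$, or short with scale at least $2t$.

A run of short steps thus costs at most twice the long step that follows it, or at most $4H$ if it is last. The total is at most $2H+2H+4H+4H=12H$. ∎

*Proof of Proposition V.1.* Combine Lemmas V.1–V.4 with Lemma III.3.

For the running time, let $w$ have $n'$ robots and first discard those slower than $w_1/n'$. This at most halves each partial sum, which we compensate by halving the speeds of $v$ and doubling $G$. Now $S_j/u_j\le n'^2$, so the number of virtual robots is polynomial. The numbers of subdivision points and relevant scales are also polynomial. Each $M(t)$ is found by dynamic programming from the leaves. ∎

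## Appendix D: Proofs of Lemmas VI.1–VI.4 and Proposition VI.1

To *filter* points $x$ with radii $\rho_x$, scan them by increasing radius and keep $x$ unless a kept point is within $4\rho_x$ of it. Every $x$ is then within $4\rho_x$ of a kept point. Distinct kept points satisfy
$$d(x,x')>4\max\{\rho_x,\rho_{x'}\}.\tag{7}$$

*Proof of Lemma VI.1.* Fix a task $x$. Let $\theta_i$ be the time that the path from the root to $x$ spends on routes of type $i$. Put $\delta_1=G$ and $\delta_{K+1}=\min\mathcal S$. For $2\le j\le K$, let $\delta_j$ be the least scale that is at least $\sum_i2^{-|i-j|}\theta_i$.

Then $\sum_j\delta_j\le G+6G+K\min\mathcal S\le8G$. Also $\delta_{j+1}\le2\delta_j$, so $u_j\delta_j$ is nonincreasing in $j$.

We regard the routes as curves that stay at their endpoints after finishing, and add further curves of each type $j$. One rests at $o$. For each $t\in\mathcal S$ and $i\le j-m$, cut the first $2^{j-i}t$ time units of each type-$i$ route into arcs of length at most $u_jt$. Each arc, traversed at speed $u_j$, is a new curve of type $j$. The number of arcs is at most
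$$|\mathcal S|\sum_{i\le j-m}2n_i\,2^{j-i}\frac{u_i}{u_j}\le|\mathcal S|\,\frac{4S_j}{u_j}\sum_{k\ge m}2^{-k}\le4n_j.$$
So there are at most $6n_j$ curves of type $j$.

We claim that, for each $x$ and $j\le K$, some curve of a type $i\in I_j$ comes within $u_{j+1}\delta_{j+1}$ of $x$ during its first $\delta_i$ time units.

Consider the last route of type at most $j$ on the path to $x$, and let $h$ be its type. The rest of the path has length at most $\sum_{k>j}u_k\theta_k\le u_{j+1}\delta_{j+1}$. The path uses an initial portion of this route, of duration at most $\theta_h\le\min\{\delta_h,2^{j-h}\delta_j\}$.

- If $h\in I_j$, take the route itself.
- If $h\le j-m$, take one of its arcs for $t=\delta_j$.
- If there is no such route, take the type-$j$ curve resting at $o$.

This proves the claim.

Center each curve $\gamma$, of type $i$, at a task $q$ nearest to $\gamma(0)$. If $\gamma$ is used for $x$ in the claim, then $d(q,\gamma(0))\le2u_i\delta_i$.

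For every scale $t$ with $d(q,\gamma(0))\le2u_it$, prefix $\gamma[0,t]$ with a shortest path from $q$. Filter the tasks, starting with $q$, using their distances to this curve as radii. Visit the kept tasks in the order of their nearest points on the curve. By (7), each edge is at most twice as long as the corresponding arc. We obtain a path from $q$ of length at most $6u_it\le\lambda_{i,t}$. Its vertex set is at most four times as far from each task as the curve is.

Let $y$ and $c$ count these centers and edges. Let $p$ and $g$ indicate the values $\delta_j$ and the types chosen in the claim. Then (2)–(4) hold. If the right side of (5) is positive, it equals 1, and a path of type $i$ and scale $t$ has a vertex in $U$. That path starts in $U$ or crosses $\partial U$. ∎

*Proof of Lemma VI.2.* Let $T_j$ be the least $T\ge T_{j-1}$ such that
$$\sum_{i\le j}\ \sum_{s>T-T_{i-1}}p_i(x,s)\le\tfrac12.\tag{8}$$
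Then $T_1=G$ and $T_j-T_{j-1}\ge\min\mathcal S$.

Give the interval $[T_{i-1},T_{i-1}+s)$ weight $p_i(x,s)$. Every point of $[0,T_{K+1})$ is covered by weight above $1/2$. Integrating and using (2), we get $T_{K+1}\le16G$.

Fix $j$, and let $t'$ be the largest scale with $t'\le T_{j+1}-T_j$. For each $i\in I_j$, take $t$ as in the statement. By (3), and by (8) at index $j+1$, the corresponding right sides of (5) sum to at least $1/2$. One of them is at least $1/(2m)$, which gives (6). Finally, $\rho\le4u_{j+1}t\le2u_it$. ∎

*Proof of Lemma VI.3.* Filter the requests of type $i$ and scale $t$, obtaining a set $P$ of tasks. For $Y\subseteq P$, let $N_Y(s)$ be the number of components of the graph joining points of $Y$ at distance at most $s$. Put
$$\Phi(Y)=\int_0^\lambda N_Y(s)\,ds.$$
This is the length of a minimum spanning forest at threshold $\lambda$, plus $\lambda$ for each of its trees. Let $Y^+$ be the set of tasks within $2\lambda$ of $Y$. We first prove
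$$\Phi(Y)\le20m\lambda\,y_i(Y^+).\tag{9}$$

For each component at threshold $s$, let $U$ be the set of tasks within $s/2$ of it. For fixed $s$, these sets are disjoint. By (7), inequality (6) applies to $U$ unless the component is a singleton $\{x\}$ and $s<2\rho_x$. The same singleton remains a component for $2\rho_x\le s\le4\rho_x\le\lambda$. So the components to which (6) applies account for at least half of $\Phi(Y)$.

If an edge $zz'$ has $z\in U$ and $z'\notin U$, then
$$d(z,Y)\le s/2<d(z,Y)+d(z,z').$$
Integrated over $s$, an edge $e$ is therefore counted with weight at most $4d(e)$. Only variables $c_{i,t,q}$ with $q\in Y^+$ contribute. Summing (6), integrating, and using (4),
$$\frac{\Phi(Y)}{4m}\le\lambda y_i(Y^+)+4\lambda y_i(Y^+).$$
This is (9).

Now run Kruskal's algorithm on $P$ up to threshold $\lambda$, with a fixed order on ties. Each resulting tree shorter than $\lambda$ is a job.

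Split every other tree into edge-disjoint jobs with lengths in $[\lambda,3\lambda]$. To do so, root the tree and, while its length exceeds $3\lambda$, take a lowest vertex whose subtree has length at least $\lambda$. Detach branches at that vertex with total length in $[\lambda,2\lambda]$. Choose the anchors arbitrarily.

Take any $k$ jobs, with vertex set $Y$. Kruskal's algorithm on $Y$ accepts all their edges, and each job shorter than $\lambda$ is a component of its own. Hence $\Phi(Y)\ge k\lambda$, and (9) gives $k\le20m\,y_i(Y^+)$.

The set $Y^+$ lies within $5\lambda$ of the anchors of these jobs. The required allotment now follows from the max-flow min-cut theorem. ∎

*Proof of Lemma VI.4.* Process the values $\lambda=\lambda_{i,t}$ in increasing order. We maintain that, after processing $\lambda$, each center holds its own unit of $20m\,y_i$ within distance $20\lambda$. Before processing $\lambda$, this distance is at most $10\lambda$.

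Join a job of the current scale to a center if its anchor is within $15\lambda$ of the center. Take a maximum matching and assign the matched jobs accordingly. Open a new center at the anchor of each unmatched job.

Let $\mathcal J$ consist of the unmatched jobs and the jobs reachable from them by alternating paths. Since the matching is maximum, every old center adjacent to $\mathcal J$ is matched into $\mathcal J$. These centers release their units. They and the new centers take the units allotted to their jobs in Lemma VI.3, which lie within $20\lambda$ of them.

Every other center is more than $15\lambda$ from the anchors of $\mathcal J$. Its unit is therefore disjoint from the units of $\mathcal J$, and it keeps that unit.

The invariant is preserved. By (4), at most $20m\cdot6n_i$ centers are opened. ∎

*Proof of Proposition VI.1.* Discard the robots slower than $v_1/n$. This at most halves each partial sum and ensures $n_j\le n^2$.

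Put $G_0=\max_xd(o,x)/v_1$, so that $G_0\le H^\star\le2lG_0$. Try $G=G_0,2G_0,\dots$ until the program is feasible. By Lemma II.1(iii), Proposition V.1 and Lemma VI.1, this happens with $G=O(H^\star)$.

Place a robot of type $i$ at each center of type $i$. Its $t$-walk goes to the anchor of its job of scale $t$, if it has one, and then around that job. The walk has length at most $21\lambda_{i,t}=168u_it$.

Fix a task $x$. Let $z_0=o$, and let $z_j$ be the job vertex provided for the request $(x,j)$. Then
$$d(x,z_j)\le16u_{j+1}(T_{j+1}-T_j)\qquad(0\le j\le K).$$
The case $j=0$ uses $T_1=G$. In particular, $z_K=x$.

Suppose that $(x,j)$ has type $i$ and scale $t$, and put $\lambda=\lambda_{i,t}$. The distance from $z_{i-1}$ to the center serving $z_j$ is at most $2\lambda+\lambda+3\lambda+15\lambda$. So there is a $t$-step from $z_{i-1}$ to $z_j$, with $\kappa=168$.

Starting from $j=K$, repeatedly replace $j$ by $i-1$. Each step has scale at most $2(T_{j+1}-T_j)+2(T_j-T_{i-1})$. The scales sum to at most $4T_{K+1}\le64G$. Lemma III.3 gives a proper tree of depth $O(G)$.

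The team used has partial sums at most $120mV_{\bar v}\le600mV_v$. Divide its speeds by $600m$ and apply Proposition V.1. This gives a proper tree for $v$ of depth $O(mG)$. ∎

## Appendix E: Proofs of Theorems IV.1–IV.3

*Proof of Theorem IV.1.* Multiplying all the speeds of a team by a number divides its optimal latency by that number. We may therefore assume $\alpha=1$. Let $G>D^\star(v,r)$. For $r=0$, apply Lemma III.2, Proposition V.1 and Lemma III.1.

Let $r>0$. If $Q_r=\{o\}$, one robot parked at $o$ suffices. Otherwise, form an auxiliary team from the fastest $\lceil n'/2\rceil$ robots of $w$ and one fictitious robot of speed $nr/G$. Its partial sums are at least $V_w/2$.

After the speeds of $v$ are halved, the tree of Lemma III.2 has depth at most $4G$. Its jumps have total length at most $3nr\le4G\cdot nr/G$. By Proposition V.1, the auxiliary team has a proper tree for $Q_r$ of depth at most $C_1G$, where $C_1\ge2$ is universal.

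The fictitious route has length at most $C_1nr$. Park the other $\lfloor n'/2\rfloor\ge n'/3$ robots along it, at most $r'$ apart, so that each of its points is within $r'/2$ of one of them. This is possible when $C\ge3C_1$. The parked robots form a connected chain that makes every contact the fictitious robot would make.

Every task is within $4r$ of $Q_r$, and $4r\le r'/2$ when $C\ge8$. Each task thus has a contact whenever its nearest point of $Q_r$ would be visited. By Lemma III.1, the latency is at most $5C_1G$. Let $G$ decrease to $D^\star(v,r)$. ∎

*Proof of Theorem IV.2.* Let $k$ attain $\alpha$. Take a star with $k$ legs of length $\ell>12n'r'$, with tasks at its center $o$ and at its leaves.

Put $V=V_v(k)$. Among the $k$ fastest robots of $v$, those with $v_i\ge V/(2k)$ have total speed at least $V/2$. Allow each of them $\lfloor4kv_i/V\rfloor\ge2kv_i/V$ legs. This covers all the legs with depth at most $8k\ell/V$, so
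$$D^\star(v,r)\le40k\ell/V_v(k).$$

For $G>D^\star(w,r')$, take the tree of Lemma III.2. The path to each leaf covers the corresponding leg. Robots outside the $k$ fastest have speed at most $V_w(k)/k$, so they contribute at most $2GV_w(k)/k$ to each such path. The routes of the $k$ fastest have total length at most $2GV_w(k)$. Hence $k\ell\le4GV_w(k)+3n'r'$, and
$$D^\star(w,r')\ge k\ell/(6V_w(k)).$$
This proves the first assertion.

If $r'<r$, take a star with $n'+1$ legs of length $r$. One robot of $(v,r)$ at the center gives latency zero. For $(w,r')$, some robot must deliver the message from the center to two leaves, which takes time at least $2(r-r')/w_1$.

If $n'r'<nr$, take tasks at the ends of a segment of length $2nr$. The first team connects them without moving. For the second, a message need not use a robot twice, so contacts advance it by at most $2n'r'$. The remaining distance takes time at least $2(nr-n'r')/w_1$. ∎

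*Proof of Theorem IV.3.* If $r=0$, Lemma III.2 gives $H^\star\le2D^\star(v,0)$. Apply Proposition VI.1 and Lemma III.1.

Let $r>0$, and let $\Lambda$ be the length of a minimum spanning tree of $Q_r$. If $\Lambda\le12nr$, park the robots evenly around the doubled tree. Radius $16r$ then gives latency zero.

Otherwise, take any $G>D^\star(v,r)$. The tree of Lemma III.2 has length at most $2GV_v(n)+3nr$. It has length at least $\Lambda/2$, since walking around it visits $Q_r$. Therefore
$$D^\star(v,r)\ge G_0:=\Lambda/(8V_v(n)).$$

For $G=G_0,2G_0,\dots$, apply Proposition VI.1 to $Q_r$ and the auxiliary team from the proof of Theorem IV.1, with $w=v$. Let $\eta=O(\log\log\log n)$ be its approximation ratio. Stop when the returned depth is at most $C_1\eta G$.

The test succeeds whenever $G>D^\star(v,r)$, so we stop with $G\le2D^\star(v,r)$. It also succeeds whenever $G\ge\Lambda/v_1$, since the fastest robot alone gives depth $2\Lambda/v_1$. So there are $O(\log n)$ trials.

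The fictitious route has length at most $C_1\eta nr$. Replace it by parked robots as before, using radius $O(\eta r)$. The latency is at most $10C_1\eta D^\star(v,r)$. ∎
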